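# Nonlinear Principal Curves of Normal Distributions

Claude

*Autonomous unpublished manuscript*

The principal component axes of a normal distribution are self-consistent, and it is natural to ask whether any other curves are. We prove that a bivariate normal distribution whose ratio of principal variances $\lambda$ exceeds 2 has at least $\max\{1,\lambda-1-2\sqrt\lambda\}$ principal curves that are not straight lines. Each is the graph of a twice continuously differentiable function over the whole first principal component axis. Together with a construction of principal loops for $\lambda\le\sqrt2$, this shows that every nonsingular normal distribution in three or more dimensions has a nonlinear principal curve. In the plane, the ratios $\sqrt2<\lambda\le2$ are not covered. The curves are found by increasing the mean squared error instead of decreasing it.

**Key Words:** Gaussian rearrangement; Minimax methods; Optimal transport; Principal curves; Principal loops; Principal points; Self-consistency.

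## 1. INTRODUCTION

Let $\mathbf X$ be a random vector with a density, let $\Gamma$ be a closed set, and let $P(\mathbf X)$ be the nearest point of $\Gamma$ to $\mathbf X$, which is almost surely unique. The set $\Gamma$ is *self-consistent* if

$$\mathcal E[\mathbf X\mid P(\mathbf X)]=P(\mathbf X)\quad\text{a.s.}\tag{1.1}$$

Self-consistent curves were introduced by Hastie and Stuetzle (1989), hereafter HS; see Tarpey and Flury (1996) for the general notion. In this article a *principal curve* is a self-consistent, connected, embedded $C^2$ curve without endpoints that is closed as a set. Such curves are steady states of the self-consistency algorithm of Tarpey (1999).

HS asked which distributions have principal curves, and how many. Duchamp and Stuetzle (1993, 1996) expressed self-consistency as an equation for the curvature, solved it for some uniform distributions, and showed that planar principal curves are saddle points of the mean squared error. Beinert, Bërdëllima, Gräf, and Steidl (2021) studied the corresponding equations in higher dimensions. Existence is known under a length constraint (Kégl, Krzyżak, Linder, and Zeger 2000), but the constrained minimizers are in general not self-consistent (Delattre and Fischer 2020).

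Tarpey (1999, sec. 6) took up a question left open by Duchamp and Stuetzle: does a nonspherical elliptical distribution have principal curves other than its axes? He gave numerical evidence for the bivariate normal distribution with variance ratio 2.25. We know of no published proof for any nonspherical normal distribution. Our results are the following.

**Theorem 1.** *Let $\mathbf X$ be nonsingular bivariate normal, and suppose that the ratio $\lambda$ of the eigenvalues of its covariance matrix exceeds 2. Then $\mathbf X$ has at least*

$$\max\{1,\ \lambda-1-2\sqrt\lambda\}$$

*principal curves that are not straight lines, no two of which are related by reflections in the principal axes. Each is the graph of a $C^2$ function over the whole first principal component axis, and has larger mean squared error than that axis.*

**Theorem 2.** *Every nonsingular normal distribution in dimension $p\ge3$ has a principal curve that is not a straight line.*

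We work with the signed distance to a curve and regard it as a critical point of the variance among Lipschitz functions. Alon, Boppana, and Spencer (1998) observed, on graphs, that Lipschitz functions of maximal variance are signed distances. The balancing of a function along transport rays is the needle decomposition of Klartag (2017). We also use the rearrangement of Ehrhard (1983) and the classical genus argument (Rabinowitz 1986). The main difficulty is that a critical point need not vanish on a single smooth curve. For instance, the union of the two axes is self-consistent.

In Section 2 we compute some mean squared errors. An ascent algorithm whose fixed points give self-consistent sets is described in Section 3. In Section 4 we show that these sets are either parallel lines or smooth graphs. The fixed points are counted in Section 5, which proves Theorem 1. Section 6 treats loops and proves Theorem 2, and Section 7 concludes.

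## 2. SOME MEAN SQUARED ERRORS

Until the proof of Theorem 2, $\mathbf X=(X_1,X_2)'$ is $N_2(\mathbf 0,\Psi)$ with $\Psi=\mathrm{diag}(\lambda,1)$, $\lambda\ge1$, and density $f$. Points are written $\mathbf x=(x,y)$. The standard normal density and distribution function are $\phi$ and $\Phi$. Put $\langle u,v\rangle=\mathcal E[u(\mathbf X)v(\mathbf X)]$, with norm $\|u\|$, and let $|\cdot|$ be Euclidean length. Define

$$\mathcal C=\{u:\ u\text{ is 1-Lipschitz, nondecreasing in }y,\text{ and }\mathcal Eu(\mathbf X)=0\}.$$

This set is convex, and it is compact in $\|\cdot\|$ by the Arzelà–Ascoli theorem. The first principal axis corresponds to $u=y$, with $\|u\|^2=1$.

**Example 1** (bending the axis). Let $g$ be smooth with compact support, and let $v$ be the signed distance to the graph of $\varepsilon g$, positive above it. Put $\tilde y=y-\varepsilon g(x)$. Then $v=\tilde y+O(\varepsilon^2|\tilde y|)$, and the abscissa of the nearest point is $x+h$ with $h=O(\varepsilon|\tilde y|)$. Linearizing $g(x+h)$ gives

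$$v^2=\tilde y^2/\{1+\varepsilon^2g'(x)^2\}+O\{\varepsilon^3(1+y^4)\}.$$

Hence, uniformly for $g$ bounded in $C^2$,

$$\operatorname{var}v(\mathbf X)=1+\varepsilon^2\{\operatorname{var}g(X_1)-\mathcal Eg'(X_1)^2\}+O(\varepsilon^3).\tag{2.1}$$

The Hermite polynomials $g_j(x)=He_j(x/\sqrt\lambda)$ diagonalize the form in braces, and $\mathcal E(g_j')^2=(j/\lambda)\operatorname{var}g_j$. Let $N=\lceil\lambda\rceil-1$. Multiply $g_1,\dots,g_N$ by an even cutoff equal to 1 on a large interval. We obtain an $N$-dimensional space $G$ on which the form is positive definite. If $\lambda>2$, then $G$ contains a nonzero even function.

**Example 2** (parallel lines). Let $D_j$ be the mean squared error of the $j$ principal points of $\xi\sim N(0,1)$. Then $D_1=1$, $D_2=1-2/\pi$, and $D_j$ decreases. Cutting at $\pm.6$ gives

$$D_3\le1-2\phi(.6)^2/\{1-\Phi(.6)\}<1/5.$$

For general $j$, write $\xi=q(U)$ with $U=\Phi(\xi/\sqrt3)$. The density of $U$ is $\sqrt3\exp\{-\Phi^{-1}(t)^2\}$, which is log-concave, and $\mathcal Eq'(U)^2=6\pi\sqrt3$. A log-concave law on an interval of length $L$ satisfies $\operatorname{var}q\le(L/\pi)^2\mathcal E(q')^2$ (Payne and Weinberger 1960; Ferone, Nitsch, and Trombetti 2012). Cutting $(0,1)$ into $j$ equal cells therefore gives $D_j\le6\sqrt3/(\pi j^2)$. In particular,

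$$D_j<4/j^2\quad(j\ge1),\qquad D_j\le1/(j+1)\quad(j\ge3).\tag{2.2}$$

For the second inequality, use the bound on $D_3$ when $j=3,4$.

**Example 3** (a rounded wedge). Let

$$w(x,y)=\max\{x\sin\theta+y\cos\theta:\ |\theta|\le\arctan\sqrt5\}.$$

This function is 1-Lipschitz, even in $x$, and nondecreasing in $y$. Take $\lambda=3$ and write $\mathbf X=R(\sqrt3\sin\omega,\cos\omega)'$. Here $\omega$ is uniform on $(-\pi,\pi)$ and independent of $R$, with $\mathcal ER=\sqrt{\pi/2}$ and $\mathcal ER^2=2$. Then $w(\mathbf X)=RF(|\omega|)$, where, with $\omega_0=\frac12\arccos(-\frac14)=.911738\ldots$,

$$F(\omega)=\begin{cases}\sqrt{2-\cos2\omega},&0\le\omega\le\omega_0,\\ \sqrt{5/2}\,\sin\omega+\cos\omega/\sqrt6,&\omega_0\le\omega\le\pi.\end{cases}$$

Direct integration gives

$$\int_0^\pi F^2=\frac{4\pi+2\omega_0}3-\frac{\sqrt{15}}{12}>4.4738,\qquad\int_{\omega_0}^\pi F=\sqrt{5/2}+\frac{\sqrt{15}}6<2.2267.$$

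On $[0,\omega_0]$ put $t=\frac12-\cos2\omega$. Taylor's theorem gives $F\le\sqrt{3/2}\,(1+t/3-t^2/18+t^3/54)$. The integrals of $t$, $t^2$, $t^3$ over this interval are

$$\frac{\omega_0}2-\frac{\sqrt{15}}8,\qquad\frac{3\omega_0}4-\frac{9\sqrt{15}}{64},\qquad\frac{7\omega_0}8-\frac{13\sqrt{15}}{64},$$

so $\int_0^{\omega_0}F<1.096$. Therefore

$$\operatorname{var}w(\mathbf X)=\frac2\pi\int_0^\pi F^2-\frac1{2\pi}\Big(\int_0^\pi F\Big)^2>2.8481-1.7572=1.0909>3D_2,$$

since $3D_2=1.09014\ldots$. For $\lambda\le3$, the function $\sqrt{\lambda/3}\,w(x\sqrt{3/\lambda},y)$ is still 1-Lipschitz. After centering, it is a member of $\mathcal C$, even in $x$, with squared norm greater than $\lambda D_2$.

## 3. BALANCED FUNCTIONS AND AN ASCENT ALGORITHM

Let $u\not\equiv0$ be 1-Lipschitz with nonempty zero set $\Gamma$. A nearest point of $\Gamma$ to $\mathbf x$ is called a *foot* of $\mathbf x$. We say that $u$ is *balanced* if $|u|=\operatorname{dist}(\cdot,\Gamma)$ and

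$$\mathcal E[u(\mathbf X)\,\psi(P(\mathbf X))]=0\quad\text{for all bounded Borel }\psi.\tag{3.1}$$

The mean squared error of $\Gamma$ is then $\|u\|^2$.

A point $\mathbf z\in\Gamma$ is *regular* if there is a unit vector $\mathbf n=(n_1,n_2)$ with $u(\mathbf z+t\mathbf n)=t$ for all small $|t|$. Let $(-a,b)$ be the largest open interval on which this holds, where $a$ and $b$ may be infinite. Along this segment $\nabla u=\mathbf n$. Let $\Gamma_r$ be the closed set of regular points with $a,b\ge r$. At such a point $u$ is positive on the open disc of radius $r$ about $\mathbf z+r\mathbf n$, and negative on the one about $\mathbf z-r\mathbf n$. We call these the positive and negative discs.

**Proposition 1.** *Let $u$ be balanced. Almost every point of $\{u\ne0\}$ has a regular foot, and $\Gamma$ is self-consistent. At almost every regular point, with respect to length $ds$, there is a curvature $\kappa\in[-1/a,1/b]$. Area on $\{u\neq0\}$ is $(1-\kappa t)\,dt\,ds$ in the coordinates $\mathbf z+t\mathbf n$, and for almost every regular point*

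$$\int_{-a}^bt(1-\kappa t)f(\mathbf z+t\mathbf n)\,dt=0.\tag{3.2}$$

**Proof:** Apply (3.1) to the indicator of the zeros that are not feet of any negative point. It shows that the foot of almost every positive point is also the foot of a negative point. The two discs through this foot are disjoint, hence tangent, so the foot is regular. The same holds with the signs reversed. Thus $\mathbf X-P(\mathbf X)=u(\mathbf X)\mathbf n(P(\mathbf X))$ a.s. on $\{u\ne0\}$, and (3.1) gives (1.1).

For $\mathbf z,\tilde{\mathbf z}\in\Gamma_r$, the discs contain no zeros and discs of opposite signs are disjoint. It follows that

$$|\mathbf n\cdot(\tilde{\mathbf z}-\mathbf z)|\le|\tilde{\mathbf z}-\mathbf z|^2/(2r),\qquad|\tilde{\mathbf n}-\mathbf n|\le|\tilde{\mathbf z}-\mathbf z|/r.\tag{3.3}$$

So $\Gamma_r$ lies locally in a Lipschitz graph, and $\mathbf n$ is Lipschitz on it. Define $\kappa$ almost everywhere by $d\mathbf n/ds=-\kappa\boldsymbol\tau$, where $\boldsymbol\tau$ is the unit tangent. Nearest point projection is a monotone map, so $1-\kappa t\ge0$ on $(-a,b)$. The map $(\mathbf z,t)\mapsto\mathbf z+t\mathbf n$ is injective for $-a<t<b$. The area formula (Federer 1969, sec. 3.2) now gives the area element, and (3.1) becomes (3.2). □

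Equation (3.2) is the curvature equation of Duchamp and Stuetzle. Its limits of integration depend on distant parts of $\Gamma$. To control them we use a two-point formula of the kind used by Andrews (2012). Put $k_+=1/b$ and $k_-=1/a$. Then

$$k_\pm(\mathbf z)=\max\Big\{0,\ \sup_{\tilde{\mathbf z}\in\Gamma\setminus\{\mathbf z\}}\frac{\pm2\,\mathbf n\cdot(\tilde{\mathbf z}-\mathbf z)}{|\tilde{\mathbf z}-\mathbf z|^2}\Big\}.\tag{3.4}$$

**Proposition 2.** *Let $u$ be balanced, and suppose that every point of $\Gamma$ has a neighborhood in which $\Gamma=\Gamma_r$ for some $r>0$. Then $\Gamma$ is locally a $C^2$ curve, $k_\pm$ are continuous, and (3.2) holds at every point.*

**Proof:** Near $\mathbf z_0\in\Gamma$, each short segment parallel to $\mathbf n(\mathbf z_0)$ that joins the two discs contains a zero. By (3.3), $\Gamma$ is therefore locally a graph with Lipschitz normal.

Let $\kappa^*$ and $\kappa_*$ be the essential upper and lower limits of $\kappa$ at $\mathbf z_0$, and let $K_\pm$ be the upper limits of $k_\pm$. By (3.4), $k_\pm$ are lower semicontinuous. The quotients in (3.4) with $\tilde{\mathbf z}$ outside a fixed neighborhood of $\mathbf z_0$ are equicontinuous in $\mathbf z$. Those with $\tilde{\mathbf z}$ inside a small neighborhood differ by $o(1)$ from averages of $\pm\kappa$. Hence

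$$K_+\le\max\{k_+(\mathbf z_0),\kappa^*\},\qquad K_-\le\max\{k_-(\mathbf z_0),-\kappa_*\}.\tag{3.5}$$

Choose points tending to $\mathbf z_0$ at which (3.2) holds and $\kappa\to\kappa^*$. Along them $k_+\to K_+$. This is clear if $k_+$ is continuous at $\mathbf z_0$, and otherwise it follows from (3.5) and $\kappa\le k_+$. Along a subsequence, $a$ tends to a limit that is at least $1/K_-$. Passing to the limit in (3.2) and discarding a nonpositive part of the integral, we obtain

$$\int_{-1/K_-}^{1/K_+}t(1-\kappa^*t)f(\mathbf z_0+t\mathbf n)\,dt\ge0.$$

In the same way, the integral with $\kappa_*$ in place of $\kappa^*$ is at most zero. Subtraction gives $\kappa^*\le\kappa_*$, so $\kappa$ has a continuous version. Then $-k_-\le\kappa\le k_+$ everywhere, and (3.5) shows that $k_\pm$ are continuous. Finally, (3.2) extends to every point by continuity. □

### 3.1 THE ASCENT ALGORITHM

Each step of the self-consistency algorithm lowers the mean squared error (Tarpey 1999, prop. 1). We use a step that raises it. For $u\in\mathcal C$, let $Tu$ be the member of $\mathcal C$ closest to $2u$ in $\|\cdot\|$. The map $T$ is continuous.

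**Proposition 3.** *For every $u\in\mathcal C$,*

$$\|Tu\|^2\ge\|u\|^2+3\|Tu-u\|^2.\tag{3.6}$$

*Every nonzero fixed point of $T$ is balanced.*

**Proof:** The projection satisfies $\langle2u-Tu,v-Tu\rangle\le0$ for all $v\in\mathcal C$. Taking $v=u$ gives (3.6). If $Tu=u$, it gives

$$\langle u,v\rangle\le\|u\|^2\tag{3.7}$$

for all $v\in\mathcal C$.

We first extend (3.7) to every 1-Lipschitz $v$, which we may take to have mean zero. Define its rearrangement by

$$v^*(x,y)=\inf\{c:\ \Pr(v(x,X_2)\le c)\ge\Phi(y)\}.$$

Let $c=v^*(x,y)$ and $h\ge0$. By the Gaussian isoperimetric inequality on the line (Borell 1975), the closed $h$-neighborhood of $\{v(x,\cdot)\le c\}$ has standard normal measure at least $\Phi(y+h)$. On that neighborhood $v(\tilde x,\cdot)\le c+\{(\tilde x-x)^2+h^2\}^{1/2}$. The same bound therefore holds for $v^*(\tilde x,y+h)$. Since $v^*$ is nondecreasing in $y$, it is 1-Lipschitz, and so $v^*\in\mathcal C$. The rearrangement inequality on each vertical line gives $\langle u,v\rangle\le\langle u,v^*\rangle\le\|u\|^2$.

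The measures with densities $u^+f$ and $u^-f$ have equal mass. By Kantorovich–Rubinstein duality (Villani 2003, chap. 1), they have a coupling $\gamma$ with

$$\int|\mathbf x-\tilde{\mathbf x}|\,d\gamma=\sup_v\langle u,v\rangle=\|u\|^2=\int\{u(\mathbf x)-u(\tilde{\mathbf x})\}\,d\gamma.$$

Thus, for $\gamma$-almost every pair, $u$ is affine with slope 1 on the segment joining them. The zero of $u$ on that segment is a foot of both ends. It follows that $|u|=\operatorname{dist}(\cdot,\Gamma)$ almost everywhere, and hence everywhere. It also follows that $P(\mathbf x)=P(\tilde{\mathbf x})$ for $\gamma$-almost every pair, which gives (3.1). □

## 4. FIXED POINTS OF THE ALGORITHM

Define $(\iota u)(x,y)=-u(x,-y)$. Both $\iota$ and the reflection $x\mapsto-x$ are linear isometries preserving $\mathcal C$, so they commute with $T$. For a balanced member of $\mathcal C$, we have $n_2\ge0$ at every regular point. A positive disc remains positive when it is moved up, and a negative disc remains negative when it is moved down.

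**Proposition 4.** *If a nonzero fixed point $u$ of $T$ depends on $x$ alone, then $\|u\|^2=\lambda D_j$ for some $j$, and $u$ is determined up to sign by $j$.*

**Proof:** The zeros of $u$ form a self-consistent set $Z\subset\Re$ for $X_1$. Regular zeros exist and are isolated. The next zero after a regular one, if there is one, is the foot of an interval and so is regular too. This produces a chain of consecutive zeros $z_i$, each the mean of its cell $(z_i-h_i,z_i+h_{i+1})$.

In a bounded range, self-consistency gives $h_{i+1}\ge h_i\exp\{-C(h_i+h_{i+1})\}$. Summable gaps would then be bounded below, so the chain cannot accumulate at a finite point. If $z_i\to\infty$, the decreasing density gives $h_{i+1}\ge h_i$ for large $i$. This contradicts

$$z_i\le\mathcal E[X_1\mid X_1>z_i-h_i]=z_i-h_i+o(1).$$

The same arguments apply to the left. Hence the chain is finite and equals $Z$. For each $j$, a univariate normal distribution has exactly one set of $j$ self-consistent points, namely its principal points (Trushkin 1982; Kieffer 1983). The sign of $u$ alternates across them. □

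The next proposition is the central step of the article.

**Proposition 5.** *If a fixed point $u$ of $T$ does not depend on $x$ alone, then its zero set is the graph of a $C^2$ function on $\Re$.*

**Proof:** *Step 1: $u(x,y)\to\pm\infty$ as $y\to\pm\infty$, locally uniformly in $x$.*

At a point where (3.2) holds, put $w(t)=(1-\kappa t)f(\mathbf z+t\mathbf n)$ and $Q(t)=\int_t^bsw(s)\,ds$. We claim that $Q\le\lambda w$ on $(-a,b)$.

The function $-(\log w)'(s)-s/\lambda$ is nondecreasing. Its covariance under $w$ with the indicator of $(t,b)$ is therefore nonnegative. Let $F$ be the fraction of the mass of $w$ lying to the left of $t$. Since $w$ has mean zero, the covariance inequality reads

$$Q(t)/\lambda\le F\{w(t)-w(b)\}+(1-F)\{w(t)-w(-a)\}\le w(t).$$

Let $\psi$ be bounded, Lipschitz, and nondecreasing. Integrate by parts along each normal segment, where $\partial_yu=n_2\ge0$, and then integrate over the segments. This gives

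$$\mathcal E[u(\mathbf X)\psi(X_2)]\le\lambda\,\mathcal E[\partial_yu(\mathbf X)\,\psi'(X_2)].$$

Put $m(y)=\mathcal Eu(X_1,y)$ and let $\psi$ approach a step function. For almost every $y$,

$$\int_y^\infty m\phi\le\lambda\,m'(y)\phi(y).$$

The function $m$ is nondecreasing, nonconstant, and has mean zero. Hence it exceeds a positive constant for large $y$. It follows that $m'(y)\ge c/y$ for some $c>0$ and almost every large $y$, so $m(y)\to\infty$. Now use $|u(x,y)-m(y)|\le\mathcal E|x-X_1|$. The other limit follows by considering $\iota u$.

In particular, $\Gamma$ meets every vertical line, and its part in any bounded range of $x$ is compact. By Proposition 1, the abscissas of the regular points are dense in $\Re$.

*Step 2: discs of a fixed radius occur over every abscissa in a bounded range.*

Fix regular points $\mathbf z_1,\mathbf z_2$ with abscissas $x_1<x_2$. Let $S$ be the set of regular points with abscissas in $[x_1,x_2]$. If $a<b$ and $a\le1$ at a point of $S$ satisfying (3.2), then

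$$\kappa\int_{-a}^at^2f(\mathbf z+t\mathbf n)\,dt\ \ge\ \int_{-a}^atf(\mathbf z+t\mathbf n)\,dt.$$

So $\kappa\ge-C$ there, where $C$ depends only on bounds for $f$ near the bounded set $S$. Likewise $\kappa\le C$ if $b<a$ and $b\le1$.

Choose $r\le1$ with $Cr<1$, $2r<x_2-x_1$, and $\mathbf z_1,\mathbf z_2\in\Gamma_r$. By Proposition 1 and the coarea formula, we may also require that, apart from a set of length zero, every point with $|u|=r$ has a regular foot.

Put $\xi_i=x_i+rn_1(\mathbf z_i)$. For almost every $\xi\in(\xi_1,\xi_2)$, Step 1 provides a point $(\xi,\eta)=\mathbf z+r\mathbf n$, where $\mathbf z=(x,y)$ is regular and $b(\mathbf z)\ge r$. We claim that $\mathbf z\in S$.

Suppose that $x<x_1$. Write $\mathbf z_1=(x_1,y_1)$ and $h(t)=\sqrt{r^2-t^2}$. Since $n_2\geq0$, the centers of the positive discs at $\mathbf z$ and $\mathbf z_1$ have heights

$$\eta=y+h(\xi-x),\qquad\eta_1=y_1+h(\xi_1-x_1).$$

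The numbers $\xi-x_1$ and $\xi_1-x$ lie strictly between $\xi_1-x_1$ and $\xi-x$, and the two pairs have the same sum. No zero lies in or above either disc, so

$$y_1\le\eta-h(\xi-x_1),\qquad y\le\eta_1-h(\xi_1-x).$$

Adding these gives $h(\xi-x_1)+h(\xi_1-x)\le h(\xi-x)+h(\xi_1-x_1)$, contrary to the strict concavity of $h$. The case $x>x_2$ is symmetric, and the claim follows.

The derivative of $x+rn_1$ with respect to length has absolute value $(1-\kappa r)n_2$. The area formula therefore gives

$$x_2-x_1+r\{n_1(\mathbf z_2)-n_1(\mathbf z_1)\}\le\int_{S\cap\{b\ge r\}}(1-\kappa r)\,n_2\,ds.$$

The level $u=-r$ gives the same inequality with $-r$ in place of $r$ and with $\{a\ge r\}$ as the domain. Add the two inequalities. On $\Gamma_r$ the curvature terms cancel. Where only one of $a,b$ is at least $r$, the one-sided bounds on $\kappa$ apply. Thus

$$2(x_2-x_1)\le2\int_{S\cap\Gamma_r}n_2\,ds+(1+Cr)\int_{S\setminus\Gamma_r}n_2\,ds.\tag{4.1}$$

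A regular point with $n_2>0$ is the only zero on its vertical line. Hence $\int_Sn_2\,ds\le x_2-x_1$. Since $1+Cr<2$, (4.1) forces

$$\int_{S\cap\Gamma_r}n_2\,ds=x_2-x_1.$$

So almost every $x\in[x_1,x_2]$ is the abscissa of a point of $\Gamma_r$ with $n_2>0$.

*Step 3: every zero with abscissa $x_0\in(x_1,x_2)$ belongs to $\Gamma_r$.*

These zeros form a compact vertical segment $I$. By Step 2, there are $\mathbf z_L,\mathbf z_R\in I\cap\Gamma_r$ that are limits of zeros from the left and from the right, respectively. If either has $n_2>0$, then $I$ is that single point and we are done.

Otherwise both normals are horizontal. They are equal, as is seen by moving the positive disc of the lower point up to the higher one. After a reflection we may assume that they are $(-1,0)$.

Moving the negative disc of $\mathbf z_L$ down shows that $u<0$ on the half-strip $x_0<x<x_0+2r$ below $\mathbf z_L$. If $I$ extended below $\mathbf z_L$, that part of $I$ would contain the feet of an open subset of the half-strip. It would then contain a regular point $(x_0,\tilde y)$ below $\mathbf z_L$, with normal $(-1,0)$. So $u(x,\tilde y)>0$ for all $x$ slightly less than $x_0$. This is impossible, because zeros approach $\mathbf z_L$ from the left at heights above $\tilde y$.

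Thus $\mathbf z_L$ is the lowest point of $I$. Similarly, $\mathbf z_R$ is the highest. Moving the positive disc of $\mathbf z_L$ up and the negative disc of $\mathbf z_R$ down gives $I\subset\Gamma_r$.

Since $x_1$ and $x_2$ can be taken arbitrarily far out, Proposition 2 now applies to $\Gamma$.

*Step 4: there are no vertical tangents.*

Suppose that there is one. After a reflection, Step 3 lets us assume that the normal is $(-1,0)$ at the highest zero $\mathbf z_0$ on the corresponding vertical line. Since $n_2\ge0$ is minimal there, $\kappa(\mathbf z_0)=0$.

Both $k_+(\mathbf z_0)$ and $k_-(\mathbf z_0)$ are positive. Otherwise $u$ would have one sign on a half-plane bounded by the vertical line, contrary to Step 1. Near $\mathbf z_0$ the curvature is small, so the suprema in (3.4) are attained at distances bounded away from zero.

Follow the curve upward by length $s\ge0$, and write

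$$\mathbf z(s)=\mathbf z_0+(e(s),h(s)),\qquad\mathbf n(s)=(-\cos\delta(s),\sin\delta(s)).$$

For small $s$ we have $\delta,e,h\ge0$, $e'=\sin\delta$, and $\kappa=-\delta'$. Put $\eta=\delta+e$.

Take a zero attaining $k_+(\mathbf z(s))$ and move it down by $h$. At the new point $u\le0$, so it lies outside the largest positive disc at $\mathbf z_0$. Similarly, a zero attaining $k_-(\mathbf z_0)$, moved up by $h$, lies outside the largest negative disc at $\mathbf z(s)$. In each case the quotient in (3.4) changes by $O(\eta)$. Therefore

$$b(s)\ge b(0)-C\eta,\qquad a(s)\le a(0)+C\eta.$$

Let $w_s(t)=f(\mathbf z(s)+t\mathbf n(s))/f(\mathbf z(s))$. Then

$$w_s(t)=\exp\{-t\,\mathbf n'\Psi^{-1}\mathbf z-t^2\,\mathbf n'\Psi^{-1}\mathbf n/2\}=w_0(t)+O(\eta)$$

for bounded $t$. Here $h$ contributes no further error, since it enters only through $h\sin\delta$. Applying (3.2) at $s$ and at $0$ gives

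$$\kappa(s)\int_{-a(s)}^{b(s)}t^2w_s\,dt=\int_{-a(s)}^{b(s)}tw_s\,dt\ge\int_{-a(0)}^{b(0)}tw_0\,dt-C\eta=-C\eta.$$

Hence $\eta'\le C\eta$ and $\eta(0)=0$. By Gronwall's inequality, $\eta=0$ for small $s$. The curve therefore continues vertically above $\mathbf z_0$, a contradiction.

Thus $n_2>0$ everywhere, and $\Gamma$ meets each vertical line exactly once. It is the graph of a $C^2$ function. □

## 5. COUNTING PRINCIPAL CURVES

Suppose that $\lambda>2$. Let $u$ be a fixed point of $T$ with $\|u\|>1$ that does not depend on $x$ alone. By Propositions 1, 3, and 5, its zero set is a principal curve and a graph over the first axis. This curve determines $u$, and its mean squared error is $\|u\|^2$.

The curve is not a line. A self-consistent line is a principal axis (HS), and the only axis that is such a graph has error 1. To prove Theorem 1, it therefore suffices to count these fixed points.

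**Proposition 6.** *Either $T$ has infinitely many fixed points with $\|u\|>1$, or it has such fixed points with at least $N=\lceil\lambda\rceil-1$ different norms.*

**Proof:** If $\iota u=u$, then $u(x,0)=0$, so $|u|\le|y|$ and $\|u\|\le1$. Hence $\iota$ has no fixed point in $\mathcal C_1=\{u\in\mathcal C:\|u\|>1\}$.

The *genus* of a compact $\iota$-invariant set $A\subset\mathcal C_1$ is the least $d$ for which there is a continuous map $H:A\to\Re^d\setminus\{\mathbf 0\}$ with $H(\iota u)=-H(u)$. Genus is subadditive, and it does not decrease under continuous maps commuting with $\iota$ (Rabinowitz 1986, chap. 7).

For $g$ in the unit sphere of the space $G$ of Example 1, let $u_g$ be the centered signed distance to the graph of $\varepsilon g$. By (2.1), $u_g\in\mathcal C_1$ for a fixed small $\varepsilon$. Also $u_{-g}=\iota u_g$. By the Borsuk–Ulam theorem, these functions form a set of genus at least $N$. Define

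$$c_j=\sup_{\operatorname{genus}(A)\ge j}\ \min_{u\in A}\|u\|^2,\qquad c_1\ge\dots\ge c_N>1.$$

Assume that $T$ has only finitely many fixed points in $\mathcal C_1$, and let $c=c_j$. The fixed points with $\|u\|^2=c$ have an invariant open neighborhood $U$ whose closure has genus at most 1. If there are none, take $U$ empty.

There is a $\delta>0$ such that

$$u\notin U,\quad\|u\|^2\ge c-\delta\quad\Longrightarrow\quad\|Tu\|^2\ge c+\delta.$$

Otherwise compactness and (3.6) would give a fixed point outside $U$ with $\|u\|^2=c$.

If $U$ is empty, apply $T$ to a set of genus at least $j$ on which $\|u\|^2\ge c-\delta$. The image contradicts the definition of $c_j$. So $c_j$ is the squared norm of a fixed point.

If $c_{j+1}=c_j$, take a set $A$ of genus at least $j+1$ on which $\|u\|^2\ge c-\delta$. Then $T(A\setminus U)$ has genus at least $j$, which gives the same contradiction. Thus $c_1>\dots>c_N$. □

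**Proof of Theorem 1:** Let $J$ be the number of $j$ with $\lambda D_j>1$. By (2.2), $J<2\sqrt\lambda$. By Proposition 4, at most $2J$ fixed points in $\mathcal C_1$ depend on $x$ alone, and they have at most $J$ different norms.

Proposition 6 therefore yields either infinitely many nonlinear principal curves, or at least $N-J$ of them with different mean squared errors. In either case we can select $N-J$ curves, no two related by reflections. Note that $N-J\ge\lambda-1-2\sqrt\lambda$.

It remains to find at least one curve for every $\lambda>2$. If $\lambda>3$, then $N\ge3$, and (2.2) gives $\lambda D_N\le(N+1)D_N\le1$. Hence $J\le N-1$.

If $2<\lambda\le3$, let $u$ maximize the norm among the members of $\mathcal C$ that are even in $x$. This subset is invariant under $T$, so $u$ is a fixed point by (3.6). Examples 1 and 3 give

$$\|u\|^2>\max\{1,\lambda D_2\}.$$

By Proposition 4, the only fixed points depending on $x$ alone with squared norm above $\lambda D_2$ are $\pm x$, and these are not even. So $u$ gives the required curve. □

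## 6. PRINCIPAL LOOPS AND HIGHER DIMENSIONS

For Theorem 2 we also need a curve when the distribution is close to spherical.

**Proposition 7.** *If $1\le\lambda\le\sqrt2$, then $\mathbf X$ has a closed convex principal curve.*

**Proof:** Let $\mathcal D$ consist of the convex functions that are even in each coordinate and satisfy $|\nabla v|=1$ almost everywhere. Equivalently, they are the finite suprema of affine functions of unit slope that have these symmetries. The centered members of $\mathcal D$ form a compact set, because gradients of convergent convex functions converge almost everywhere.

Let $u$ be a centered member of maximal norm. Expanding $\operatorname{var}v$ about $u$ shows that

$$\langle u,v-u\rangle\le0\qquad(v\in\mathcal D).\tag{6.1}$$

Polar coordinates and Jensen's inequality give $(\mathcal E|\mathbf X|)^2\le\pi(\lambda+1)/4$. Hence, for $\lambda\le\sqrt2$,

$$\|u\|^2\ge\operatorname{var}|\mathbf X|\ge(\lambda+1)(1-\pi/4)>(1-2/\pi)\lambda.\tag{6.2}$$

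Let $K=\{u\le0\}$, and let $d\in\mathcal D$ be the signed distance to its boundary, positive outside. At every point $u$ has a supporting affine function of unit slope, so $d=u$ on $K$. Outside $K$ we have $d\ge u>0$. Thus (6.1) forces $u=d$.

If $K$ were unbounded, its symmetries would make it a strip parallel to an axis. Then $\|u\|^2\le(1-2/\pi)\lambda$, contrary to (6.2). So $K$ is compact, and $u(\mathbf x)=\max_{|\mathbf n|=1}\{\mathbf n\cdot\mathbf x-h(\mathbf n)\}$, where $h$ is its support function.

Replace $h$ by $h\pm\varepsilon\psi$, with $\psi$ continuous and even in each coordinate, and differentiate in (6.1). This gives

$$\mathcal E[u(\mathbf X)\psi(\nabla u(\mathbf X))]=0.\tag{6.3}$$

By symmetrization and approximation, (6.3) holds for every bounded Borel $\psi$. The normal $\nabla u$ determines the foot unless it is the normal of a straight side of $K$. There are at most countably many such sides. To prove (3.1), it remains to treat one of them.

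Write the side as $\mathbf z(s)$, $0\le s\le L$, with outer normal $\mathbf n$ and tangent $\boldsymbol\tau$. Put $\ell(\mathbf x)=\mathbf n\cdot\mathbf x-h(\mathbf n)$. The convex set $\{u=\ell\}$ consists of the points $\mathbf z(s)+t\mathbf n$ with $t\ge-a(s)$, so $a$ is concave. Define

$$e(s)=\int_{-a(s)}^\infty tf(\mathbf z(s)+t\mathbf n)\,dt.$$

By (6.3), $\int_0^Le=0$. We must show that $e=0$.

Put $\sigma=(\mathbf n'\Psi^{-1}\mathbf n)^{-1/2}$ and $\zeta(s)=\sigma\,\mathbf n'\Psi^{-1}\mathbf z(s)$, and let $H=\phi/(1-\Phi)$. The formula for a truncated normal mean shows that $e(s)$ has the sign of

$$H\{\zeta(s)-a(s)/\sigma\}-\zeta(s).$$

This is convex in $s$, because $\zeta$ is affine and $H$ is increasing and convex (Sampford 1953). If $e\not\equiv0$ on $(0,L)$, it follows that $e>0$ near one end, say on $(s_0,L)$ with $s_0>L/2$.

Let $v_\varepsilon\in\mathcal D$ be the maximum of $u$, the affine function

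$$\ell(\mathbf x)\cos\varepsilon+\boldsymbol\tau\cdot(\mathbf x-\mathbf z(s_0))\sin\varepsilon,$$

and the reflections of this affine function. By dominated convergence, $\langle u,v_\varepsilon-u\rangle/\varepsilon$ tends, as $\varepsilon\downarrow0$, to a positive multiple of $\int_{s_0}^L(s-s_0)e(s)\,ds>0$. This contradicts (6.1). So $e=0$, and $u$ is balanced.

On the convex curve $\Gamma=\partial K$ we have $b=\infty$ and $\kappa\le0$. Thus (3.2) implies

$$\int_0^\infty tf(\mathbf z+t\mathbf n)\,dt\le\int_{-a}^0|t|f(\mathbf z+t\mathbf n)\,dt.$$

Since $\Gamma$ is compact, this bounds $a$ below by a constant $r>0$. The bound holds at the foot of almost every exterior point, and these feet are dense in $\Gamma$. As $\Gamma_r$ is closed, $\Gamma=\Gamma_r$. Propositions 1 and 2 complete the proof. □

**Proof of Theorem 2:** Use centered principal coordinates, with variances $\lambda_1\ge\dots\ge\lambda_p$. If $\lambda_1/\lambda_p>2$, apply Theorem 1 to the first and last coordinates. Otherwise, one of $\lambda_1/\lambda_2$ and $\lambda_2/\lambda_p$ is at most $\sqrt2$, and Proposition 7 applies to that pair.

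Regard the resulting plane curve as a curve in $\Re^p$. The nearest point on it depends only on the chosen pair of coordinates. The other coordinates are independent of that pair and have mean zero. Hence (1.1) holds in $\Re^p$. □

## 7. DISCUSSION

For normal distributions, the question of Duchamp and Stuetzle has an affirmative answer in every dimension above two, and in the plane whenever the variance ratio exceeds 2. The number of principal curves grows at least linearly with that ratio. The count has a simple origin. The first principal axis has $\lceil\lambda\rceil-1$ Hermite directions in which a perturbation raises the error, while sets of parallel lines account for only $O(\sqrt\lambda)$ of the resulting critical values.

The curves of Theorem 1 fit worse than the first principal axis. The self-consistency algorithm never increases the error, so it cannot reach them from a starting set that fits at least as well as that axis. Self-consistency alone is therefore no evidence of nonlinear structure. Even a normal distribution can have many curves that satisfy it exactly.

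Several questions remain. We have not treated bivariate normal distributions with $\sqrt2<\lambda\le2$. For the ratio 2.25 used by Tarpey (1999), Theorem 1 supplies a nonlinear principal curve, but it is unbounded, and we do not decide whether a principal loop also exists. Finally, the rearrangement in Proposition 3 uses the independence of the principal components, so other elliptical distributions will require a different argument.

## REFERENCES

Alon, N., Boppana, R., and Spencer, J. (1998), "An Asymptotic Isoperimetric Inequality," *Geometric and Functional Analysis*, 8, 411–436.

Andrews, B. (2012), "Noncollapsing in Mean-Convex Mean Curvature Flow," *Geometry & Topology*, 16, 1413–1418.

Beinert, R., Bërdëllima, A., Gräf, M., and Steidl, G. (2021), "On the Dynamical System of Principal Curves in $\mathbb R^d$," arXiv:2108.00227.

Borell, C. (1975), "The Brunn–Minkowski Inequality in Gauss Space," *Inventiones Mathematicae*, 30, 207–216.

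Delattre, S., and Fischer, A. (2020), "On Principal Curves With a Length Constraint," *Annales de l'Institut Henri Poincaré, Probabilités et Statistiques*, 56, 2108–2140.

Duchamp, T., and Stuetzle, W. (1993), "Geometric Properties of Principal Curves in the Plane," in *Robust Statistics, Data Analysis, and Computer Intensive Methods*, ed. H. Rieder, Lecture Notes in Statistics, 109, Springer, pp. 135–152.

——— (1996), "Extremal Properties of Principal Curves in the Plane," *The Annals of Statistics*, 24, 1511–1520.

Ehrhard, A. (1983), "Symétrisation dans l'Espace de Gauss," *Mathematica Scandinavica*, 53, 281–301.

Federer, H. (1969), *Geometric Measure Theory*, Berlin: Springer.

Ferone, V., Nitsch, C., and Trombetti, C. (2012), "A Remark on Optimal Weighted Poincaré Inequalities for Convex Domains," *Rendiconti Lincei, Matematica e Applicazioni*, 23, 467–475.

Hastie, T., and Stuetzle, W. (1989), "Principal Curves," *Journal of the American Statistical Association*, 84, 502–516.

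Kégl, B., Krzyżak, A., Linder, T., and Zeger, K. (2000), "Learning and Design of Principal Curves," *IEEE Transactions on Pattern Analysis and Machine Intelligence*, 22, 281–297.

Kieffer, J. C. (1983), "Uniqueness of Locally Optimal Quantizer for Log-Concave Density and Convex Error Weighting Function," *IEEE Transactions on Information Theory*, 29, 42–47.

Klartag, B. (2017), "Needle Decompositions in Riemannian Geometry," *Memoirs of the American Mathematical Society*, 249, no. 1180.

Payne, L. E., and Weinberger, H. F. (1960), "An Optimal Poincaré Inequality for Convex Domains," *Archive for Rational Mechanics and Analysis*, 5, 286–292.

Rabinowitz, P. H. (1986), *Minimax Methods in Critical Point Theory With Applications to Differential Equations*, Providence, RI: American Mathematical Society.

Sampford, M. R. (1953), "Some Inequalities on Mill's Ratio and Related Functions," *The Annals of Mathematical Statistics*, 24, 130–132.

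Tarpey, T. (1999), "Self-Consistency Algorithms," *Journal of Computational and Graphical Statistics*, 8, 889–905.

Tarpey, T., and Flury, B. (1996), "Self-Consistency: A Fundamental Concept in Statistics," *Statistical Science*, 11, 229–243.

Trushkin, A. V. (1982), "Sufficient Conditions for Uniqueness of a Locally Optimal Quantizer for a Class of Convex Error Weighting Functions," *IEEE Transactions on Information Theory*, 28, 187–198.

Villani, C. (2003), *Topics in Optimal Transportation*, Providence, RI: American Mathematical Society.
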